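\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\pd}[2]{\frac{\partial {#1}}{\partial {#2}}}
\newcommand{\pdat}[3]{\left(\pd{#1}{#2}\right)_{#3}}
\newcommand{\Dat}[2]{\left(\frac{D {#1}}{D\vec{x}}\right)_{#2}}
\newcommand{\Va}{{\widetilde{V}}}
\newcommand{\Ga}{{\widetilde{G}}}
\newcommand{\Qa}{{\widetilde{Q}}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}}
\newcommand{\va}{\vec{a}}
\newcommand{\vw}{\vec{w}}
\newcommand{\vv}{\vec{v}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that Learned Value Gradients Make a Greedy Trajectory
Locally Extremal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns value-gradient learning in deterministic episodic control
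problems. Fairbank and Alonso proved that a greedy trajectory is locally
extremal once the approximate value-gradient equals its target along that
trajectory. Their proof uses four lemmas about saturated actions and a backward
induction on costate vectors. We obtain the full theorem, for every
bootstrapping parameter and with or without bounds on the actions, by rewriting
the total reward as a sum that is stationary in each state. No costate
recursion is needed, and the bounds are used only to read off signs at the end.
The same device gives their equivalence between value-gradient and
policy-gradient learning.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In reinforcement learning an agent moves from state to state, choosing actions
so as to collect as much reward as it can. A common approach is to keep an
estimate $\Va$ of the reward still to come, and to act {\em greedily}, by
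maximising the immediate reward plus the estimate at the next state. If $\Va$
satisfies Bellman's equation everywhere then this behaviour is optimal. In a
large continuous state space that is too much to ask, so it matters what can be
guaranteed by learning along one trajectory.

{\em Value-gradient learning} (VGL), which extends Werbos' Dual Heuristic
Programming \cite{werbos92}, trains the gradient of $\Va$ towards a target that
depends on a bootstrapping parameter $\lambda\in[0,1]$. The main theorem of
Fairbank and Alonso \cite[Theorem 1]{fa11} says that a greedy trajectory on
which these targets are met is {\em locally extremal}: its actions satisfy the
first-order conditions for maximising the total reward. An earlier version, for
scalar actions, is \cite[Theorem 7]{f08}, and later accounts of VGL include
\cite{fap13,f14}.

The proof in \cite{fa11} is modelled on Pontryagin's maximum principle. It
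first examines how saturated and unsaturated action components respond to a
change of state. It then shows that the learned gradient obeys the same
backward recursion as the gradient of the remaining reward, and identifies the
two by induction.

We replace these stages by one inequality and one identity. Both are familiar
from other settings. The identity adds and subtracts $\Va$ at each state
visited, as in Krotov's sufficient conditions \cite{krotov67} and in
potential-based reward shaping \cite{ng99}. The inequality compares the greedy
action with a frozen one, as in the proof of the envelope theorem
\cite{bs79,ms02}. Our contribution is the observation that these two steps
suffice. The argument assumes no result from the works cited, and uses only the
chain rule and the first-derivative test.

Section \ref{sec:defs} collects the definitions, and Section \ref{sec:opt}
proves the theorem and compares the two proofs. Section \ref{sec:pgl} treats
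the second result of \cite{fa11}, on policy-gradient learning, and Section
\ref{sec:conc} concludes. An example in \ref{sec:example} shows that
``extremal'' cannot be improved to ``optimal'', even when learning converges.

\section{Value Gradient Learning} \label{sec:defs}

The definitions in this section are those of \cite{fa11}.

\subsection{Preliminary Definitions}

\noindent{\bf Trajectories.} Smooth model functions $f$ and $r$ give the next
state $\vx_{t+1}=f(\vx_t,\va_t)\in\mathbb{R}^n$ and the reward
$r(\vx_t,\va_t)$. A trajectory starts at $\vx_0$ and terminates at $\vx_F$.
Actions lie in a set $A\subseteq\mathbb{R}^m$, in which each component is
either unrestricted or bounded to $[-1,1]$.

\noindent{\bf Approximate values.} The approximate value function
$\Va(\vx,\vw)$ is any smooth function of the state and a weight vector $\vw$.
We omit $\vw$ while it is fixed, and put
\begin{equation}
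\Ga=\pd{\Va}{\vx},\qquad \Qa(\vx,\va)=r(\vx,\va)+\Va(f(\vx,\va)).
\label{eqn:Q}
\end{equation}

\noindent{\bf Greedy policy.} The greedy policy $\pi(\vx)$ picks a maximiser of
$\Qa(\vx,\cdot)$ over $A$. A trajectory is {\em greedy} if $\va_t=\pi(\vx_t)$
for all $t<F$.

\noindent{\bf Notation.} A subscript $t$ on a function means evaluation at step
$t$ of the trajectory, and a superscript selects a component. Gradients are
columns, and $\pd{f}{\vx}$ has $(i,j)$ entry $\partial f^j/\partial x^i$.
Differentiation through the policy is written
$\frac{D}{D\vx}=\pd{}{\vx}+\pd{\pi}{\vx}\pd{}{\va}$.

\noindent{\bf Saturation.} A component $a_t^i$ is {\em saturated} if it is a
bounded component, $|a_t^i|=1$, and $(\partial\Qa/\partial a^i)_t\neq0$.

\subsection{The Target Value-Gradient and the VGL Objective}

The targets are defined by $G'_F=\vec 0$ and, for $t<F$,
\begin{subequations}
\begin{align}
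G'_t&=\pdat{r}{\vx}{t}+\pdat{f}{\vx}{t}\Ga_{t+1}
 &&\text{if }\lambda=0, \label{eqn:target0}\\
G'_t&=\Dat{r}{t}+\Dat{f}{t}\left(\lambda G'_{t+1}+(1-\lambda)\Ga_{t+1}\right)
 &&\text{if }0<\lambda\le1. \label{eqn:target}
\end{align}
\end{subequations}
For $\lambda>0$ the existence of $G'_t$ includes that of
$(\partial\pi/\partial\vx)_t$. For $\lambda=0$ no regularity of $\pi$ is
assumed. The {\em VGL objective} is that the targets exist and
\begin{equation}
\Ga_t=G'_t\qquad\text{for }0<t\le F. \label{eqn:objective}
\end{equation}

\section{Local Extremality under the VGL Objective} \label{sec:opt}

\noindent{\bf Total reward.} We regard $R=\sum_{t=0}^{F-1}r(\vx_t,\va_t)$ as a
function of the actions $\va_0,\ldots,\va_{F-1}$, with the states generated
from $\vx_0$ by the model. As in \cite{fa11}, the number of steps $F$ is held
fixed when the actions are varied.

\noindent{\bf Optimal and extremal trajectories.} A trajectory is {\em locally
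optimal} if its actions give a local maximum of $R$ on $A^F$. It is {\em
locally extremal} if, for every $t$ and $i$,
\begin{equation}
\pd{R}{a_t^i}\;
\begin{cases}
=0&\text{when $a_t^i$ is unsaturated,}\\
>0&\text{when $a_t^i$ is saturated at $1$,}\\
<0&\text{when $a_t^i$ is saturated at $-1$.}
\end{cases} \label{eqn:let}
\end{equation}

\begin{thm}[Fairbank and Alonso] \label{thm:main}
For any $\lambda\in[0,1]$, a greedy trajectory that meets the VGL objective is
locally extremal.
\end{thm}

\begin{pf}
By Eq.~\ref{eqn:Q}, each reward equals $\Qa(\vx_t,\va_t)-\Va(\vx_{t+1})$. So
for any actions, greedy or not,
\begin{equation}
R=\Qa(\vx_0,\va_0)
 +\sum_{t=1}^{F-1}\left(\Qa(\vx_t,\va_t)-\Va(\vx_t)\right)-\Va(\vx_F).
\label{eqn:identity}
\end{equation}

We claim that at the given trajectory the right-hand side has zero partial
derivative with respect to each of $\vx_1,\ldots,\vx_F$. For $\vx_F$ this holds
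because $\Ga_F=G'_F=\vec0$. For $0<t<F$ we need
$(\partial\Qa/\partial\vx)_t=\Ga_t$. If $\lambda=0$, this is the objective
itself, by Eq.~\ref{eqn:target0}. If $\lambda>0$, the objective reduces the
last bracket of Eq.~\ref{eqn:target} to $\Ga_{t+1}$, and so says that $\Ga_t$
is the gradient of $\vx\mapsto\Qa(\vx,\pi(\vx))$ at $\vx_t$. But $\pi$ is
greedy, so
\begin{equation}
\Qa(\vx,\pi(\vx))-\Qa(\vx,\va_t)\ge0,\quad\text{with equality at }\vx=\vx_t.
\label{eqn:touch}
\end{equation}
This difference has zero gradient at its minimum $\vx_t$, which proves the
claim.

Now differentiate Eq.~\ref{eqn:identity} with respect to $\va_t$. By the claim,
the resulting changes in the states contribute nothing, and we are left with
\begin{equation}
\pd{R}{\va_t}=\pdat{\Qa}{\va}{t}\qquad\text{for }0\le t<F.
\label{eqn:same}
\end{equation}
Since $\va_t$ maximises $\Qa(\vx_t,\cdot)$ over $A$, component $i$ of this
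vector can be positive only if $a_t^i$ is at an upper bound, and negative only
if $a_t^i$ is at a lower bound. It is therefore nonzero exactly when $a_t^i$ is
saturated, and it then has the sign of $a_t^i$. This is Eq.~\ref{eqn:let}.
\BlackBox
\end{pf}

\begin{cor}[Bang-bang control]
If in addition every action component is saturated, then the trajectory is
locally optimal.
\end{cor}

\begin{pf}
Let $c>0$ be the least of the numbers $|\partial R/\partial a_t^i|$. An
admissible change $\vec h$ to the actions can only move each component inwards,
against the sign of its derivative. So $R$ changes by at most
$-c\|\vec h\|_1+o(\|\vec h\|_1)$, which is negative for small
$\vec h\neq\vec0$. \BlackBox
\end{pf}

\begin{rmk}
The derivation of Eq.~\ref{eqn:same} never used the shape of $A$. That equation
holds for any set of actions that does not depend on the state, such as a ball
or a simplex. It needs only first derivatives of $f$, $r$ and $\Va$, and these
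functions may vary with $t$. In particular it covers the convention of
\cite[Appendix B]{fa11}, under which $\Va$ is the zero function at the terminal
step.
\end{rmk}

\begin{rmk}
The costate property proved by induction in \cite[Lemma 5]{fa11} is now a
by-product. Apply Eq.~\ref{eqn:identity} to the part of the trajectory that
begins at step $t$, where $0<t<F$, and vary its initial state. The gradient of
the remaining reward is then $(\partial\Qa/\partial\vx)_t=\Ga_t$.
\end{rmk}

\subsection{Discussion}

The proof in \cite{fa11} rests on Lemmas 1--5 of that paper. Its Lemma 1, that
saturated components of the policy have zero derivative, has no counterpart
here. Its Lemma 4, which eliminates $\partial\pi/\partial\vx$ component by
component, is replaced by Eq.~\ref{eqn:touch}, which is just the definition of
a greedy policy. Its Lemma 5 and the subsequent calculation of
$\partial R/\partial\va_t$ are replaced by Eq.~\ref{eqn:identity}, which is the
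definition of $\Qa$ summed over time. The sign test after Eq.~\ref{eqn:same} is
all that remains of its Lemmas 2 and 3.

Eq.~\ref{eqn:identity} also explains why one trajectory is enough. The terms of
the sum are the temporal-difference errors. Learning values makes these errors
zero on the trajectory, which says nothing about how they change when the
trajectory moves. Learning value-gradients makes them {\em stationary} in the
state, which is the property that a first-order argument needs.

\section{The Equivalence with Policy-Gradient Learning} \label{sec:pgl}

The VGL($\lambda$) algorithm pursues Eq.~\ref{eqn:objective} by the update
\begin{equation}
\Delta\vw=\alpha\sum_{t=0}^{F-1}\pdat{\Ga}{\vw}{t}\Omega_t(G'_t-\Ga_t),
\label{eqn:update}
\end{equation}
where $\alpha>0$, the $\Omega_t$ are positive semi-definite, and $\Va$ is taken
to be the zero function at the terminal step. Policy-gradient learning is
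gradient ascent on $V^\pi(\vx_0,\vw)$, the total reward of the greedy
trajectory. The second result of \cite{fa11} is that the two can coincide. As
before, $F$ is held fixed under differentiation.

\begin{thm}[Fairbank and Alonso] \label{thm:pgl}
Let $\lambda=1$ and $A=\mathbb{R}^m$. Suppose that at each step $t<F$ of a
greedy trajectory, $\pi$ is differentiable in $(\vx,\vw)$ and
$H_t=(\partial^2\Qa/\partial\va\,\partial\va)_t$ is invertible. Then
Eq.~\ref{eqn:update}, with
\[
\Omega_0=0,\qquad
\Omega_{t+1}=-\pdat{f}{\va}{t}^{T}H_t^{-1}\pdat{f}{\va}{t},
\]
is the update $\Delta\vw=\alpha\,\partial V^\pi(\vx_0,\vw)/\partial\vw$.
\end{thm}

\begin{pf}
Hold the vectors $G'_t$ fixed. If $\vy_0=\vx_0,\vy_1,\ldots,\vy_F$ is the
greedy trajectory for weights $\vv$ near $\vw$, then
\[
V^\pi(\vx_0,\vv)=\sum_{t=0}^{F-1}\Big(r(\vy_t,\pi(\vy_t,\vv))
 +\big(f(\vy_t,\pi(\vy_t,\vv))-\vy_{t+1}\big)^TG'_{t+1}\Big),
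\]
since the added terms are zero. At $\vv=\vw$ the right-hand side is stationary
in each of $\vy_1,\ldots,\vy_F$, by Eq.~\ref{eqn:target} and $G'_F=\vec0$. Hence
\begin{equation}
\pd{V^\pi}{\vw}=\sum_{t=0}^{F-1}\pdat{\pi}{\vw}{t}
 \left(\pdat{r}{\va}{t}+\pdat{f}{\va}{t}G'_{t+1}\right). \label{eqn:bptt}
\end{equation}
The actions are unrestricted, so $\partial\Qa/\partial\va$ vanishes at
$(\vx_t,\pi(\vx_t,\vv),\vv)$ for all $\vv$ near $\vw$. At $\vv=\vw$, this
equation and its derivative in $\vv$ read
\[
\pdat{r}{\va}{t}=-\pdat{f}{\va}{t}\Ga_{t+1},\qquad
\pdat{\pi}{\vw}{t}H_t=-\pdat{\Ga}{\vw}{t+1}\pdat{f}{\va}{t}^T.
\]
Substituting both into Eq.~\ref{eqn:bptt} gives
$\sum_{t=1}^{F}(\partial\Ga/\partial\vw)_t\,\Omega_t(G'_t-\Ga_t)$, whose last
term is zero by the terminal convention. Each $H_t$ is an invertible Hessian at
a maximum, so it is negative definite and $\Omega_{t+1}$ is positive
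semi-definite. \BlackBox
\end{pf}

\subsection{Discussion}

We include Theorem \ref{thm:pgl} to show that both results of \cite{fa11} come
from making the total reward stationary in the states. We claim no new idea in
its proof. The route to Eq.~\ref{eqn:bptt} is the Lagrange-multiplier
derivation of backpropagation \cite{lecun88}, and the two substitutions that
follow are the ones made in \cite{fa11}.

\section{Conclusions} \label{sec:conc}

When the VGL objective holds, the total reward and the greedy one-step
look-ahead have the same derivative in each action. This follows from
Eqs.~\ref{eqn:identity} and \ref{eqn:touch} for every $\lambda$ and every
action set, and it gives the local extremality theorem at once. It would be
useful to know which matrices $\Omega_t$ prevent convergence to an extremal
trajectory that is not optimal, since the example below shows that some do not.

\appendix

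\section{Convergence to a trajectory that is not locally optimal}
\label{sec:example}

Remark 2 of \cite{fa11} asks whether the VGL objective always gives a locally
optimal trajectory when it is reached by Eq.~\ref{eqn:update}, whatever the
choice of $\lambda$ and $\Omega_t$. The following example, which is not needed
for the proofs above, shows that it does not. Like the divergence examples of
\cite{fa12}, it reduces learning to a linear system in two weights.

Take $F=2$, states and unrestricted actions in $\mathbb{R}^2$, $\vx_0=\vec0$,
and the positive definite matrices
\[
B=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad
C=\begin{pmatrix}1&0\\0&16\end{pmatrix},\qquad
\Omega_t=\Omega=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.
\]
Let $f(\vx,\va)=\vx+\va$ and
$r(\vx,\va)=\frac12\vx^T(B+C)\vx-\frac12\va^TC\va$. Let $\Va=\vw^T\vx$ at step
1, and $\Va=0$ at steps 0 and 2. (The dependence on $t$ can be removed by
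adding a clock to the state, and multiplying $\vw^T\vx$ by a smooth function of
the clock that is constant near each integer.)

The greedy actions are $\va_0=C^{-1}\vw$ and $\va_1=\vec0$, whatever the state.
So for every $\lambda$ we have $\Ga_1=\vw$ and $G'_1=(B+C)C^{-1}\vw$, and
Eq.~\ref{eqn:update} becomes
\[
\Delta\vw=\alpha\,\Omega BC^{-1}\vw
 =\alpha\begin{pmatrix}-1&-3/16\\3&1/2\end{pmatrix}\vw.
\]
This matrix has trace $-1/2$ and determinant $1/16$, so both eigenvalues are
$-1/4$. For $0<\alpha<8$ the weights therefore converge from every starting
point to $\vw=\vec0$, where the objective is met and $\va_0=\va_1=\vec0$. However,
\[
R=\tfrac12\va_0^{\,T}B\va_0-\tfrac12\va_1^{\,T}C\va_1,
\]
so every change to $\va_0$ alone increases the total reward.

\end{document}
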